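# The evaluation complexity of extended entropy programming by feasible methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Hertog, Jarre, Roos and Terlaky showed that a separable objective whose terms satisfy $|g_i'''(x_i)|\le\kappa g_i''(x_i)/x_i$ has a self-concordant logarithmic barrier. This gives methods that evaluate the terms at about $\sqrt n$ feasible points per digit of accuracy. We determine how far this number can be lowered when $\kappa>0$ is fixed, the feasible set is a known polytope of dimension $d$ with a well-centered starting point, and the terms are accessible only through evaluations at feasible points. Arithmetic is not counted. Up to powers of $\ln(n/\epsilon)$, the worst-case number of evaluations for relative accuracy $\epsilon\le 1/2$ is $d^{\alpha}$, where $\alpha=2\kappa/(5\kappa+2)$ for $\kappa\le1$ and $\alpha=(\kappa+1)/(3\kappa+4)$ for $\kappa\ge1$. The lower bound holds for randomized methods on network flow problems, and the upper bound is deterministic.

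*Keywords:* Interior-point method; Extended entropy programming; Oracle complexity; Convex cost flow; Lewis weights; Self-concordance

## 1. Introduction

A self-concordance proof gives an upper bound on the number of steps of a barrier method. It does not say how many steps are needed by another method that has the same access to the objective. We study this question for the extended entropy programming problem [3,7]

$$(\mathcal{EEP})\qquad \min\ f(x)=c^{\mathrm T}x+\sum_{i=1}^n g_i(x_i),\qquad x\in P=\{x:\ Ax=b,\ x\ge0\},$$

where the functions $g_i\in C^3(0,\infty)$ satisfy

$$s\,|g_i'''(s)|\le\kappa\, g_i''(s),\qquad s>0. \tag{1}$$

Den Hertog, Jarre, Roos and Terlaky [3, Lemma 4] proved that $f(x)/\mu-\sum\ln x_i$ is then $(1+\kappa/3)$-self-concordant. For fixed $\kappa$, the theory of [16] therefore halves the error bound along the central path in $O(\sqrt n)$ Newton steps. Glineur [6] improved the constants. Each step uses the $g_i$ only through their derivatives at one strictly feasible point.

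Let $d$ bound the dimension of $P$, and put

$$\alpha=\frac{2\kappa}{5\kappa+2}\quad(0<\kappa\le1),\qquad\qquad \alpha=\frac{\kappa+1}{3\kappa+4}\quad(\kappa\ge1). \tag{2}$$

We consider bounded $P$, fixed $\kappa$, and a starting point $x^0$ with $x\le nx^0$ on $P$. We prove two results.

- For large $d$, any method needs more than $d^\alpha/\ln^2d$ evaluations at feasible points, in the worst case, to halve the initial error.
- $O(d^\alpha\ln^5(n/\epsilon))$ such evaluations suffice to reduce the error by the factor $\epsilon$.

Thus $\sqrt n$ can be improved both in the base and in the exponent, but for no $\kappa>0$ can it be replaced by a power of $\ln n$. The exponent is always below $1/3$. Its formula changes at $\kappa=1$, the smallest value that admits the entropy $s\ln s$, and there it equals $2/7$.

These are statements about information, in the sense of [15]. The lower bound does not concern methods that are given formulas for the $g_i$. We make no claim about the running time of the method behind the upper bound.

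Related bounds in the literature count other things. Lee and Sidford [11] need about $\sqrt d$ linear systems for linear programs. Bounds with exponents at most $1/3$ on the number of linear systems are known for approximate maximum flow [2] and $l_p$-regression [1,9], where the objective is explicit. Hochbaum and Shanthikumar [8] and Dong et al. [4] evaluate the terms of a separable objective individually, at arguments that need not form a feasible point. Fearnley et al. [5] study queries at feasible loads in congestion games with finitely many players. We know of no published determination of the number of feasible evaluations needed under (1).

Section 2 fixes the model. The lower bound is proved in Sections 3 and 4, and the upper bound in Sections 5 and 6. Section 7 treats other smoothness conditions and other oracles.

## 2. Some general definitions

The proofs are clearer if the two sides of (1) are kept apart. We fix $p>1$ and $q_0<p$, and assume

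$$(q_0-2)\,g_i''(s)\le s\,g_i'''(s)\le(p-2)\,g_i''(s),\qquad s>0. \tag{3}$$

Put

$$q=\max\{1,q_0\},\qquad \alpha=\frac{p-q}{3p-2q},\qquad\text{so that}\qquad \frac1\alpha=2+\frac p{p-q}>3. \tag{4}$$

Condition (1) is the case $p=2+\kappa$, $q_0=2-\kappa$, and then (4) gives (2). Unless stated otherwise, constants depend only on $p$ and $q_0$. The all-one vector is denoted by $e$.

Condition (3) forces $g_i''\ge0$. It also says that $s^{2-q_0}g_i''(s)$ is nondecreasing and $s^{2-p}g_i''(s)$ is nonincreasing. Hence, for all $s,v>0$,

$$g_i''(s)\ \text{ lies between }\ g_i''(v)(s/v)^{q_0-2}\ \text{ and }\ g_i''(v)(s/v)^{p-2}. \tag{5}$$

**Definition.** For $n\ge2$ and $d\ge1$, the class $\mathcal C(n,d)$ consists of the problems $(\mathcal{EEP})$ that satisfy (3) and have $P$ bounded and of dimension at most $d$. Each comes with a point $x^0\in P$, $x^0>0$, such that $x\le nx^0$ for all $x\in P$.

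A *method* knows $A,b,c,x^0,p,q_0$. An *evaluation* at $x>0$ returns $g_i(x_i)$, $g_i'(x_i)$ and $g_i''(x_i)$ for every $i$. The method is *feasible* if it evaluates only at points of $P$. An *$\epsilon$-solution* is a point $x\in P$ with

$$f(x)-f^*\le\epsilon\,(f(x^0)-f^*),$$

where $f^*$ is the infimum of $f$ over the positive points of $P$.

The analytic center of $P$ is always an admissible $x^0$, since it satisfies $\sum x_i/x_i^0=n$ on $P$.

## 3. A network of random switches

The hard problems will hide a path in a known network. The path can be followed only a short distance per round, as in pointer chasing [17]. The network is a chain of butterflies with random switches, a structure also used in the Thorp shuffle (see [14]).

Let $h\ge7$ and $N\ge1$ be integers, and put $W=2^h$, $T=2N$ and $D=Th$. There are $D+1$ layers of nodes, numbered $0,\dots,D$. The nodes of each layer are labelled by $\{0,1\}^h$.

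At *level* $j\in\{1,\dots,D\}$, two labels that differ only in position $j\bmod h$ form a *switch*. It consists of the four arcs from its two nodes in layer $j-1$ to its two nodes in layer $j$. Each switch has a bit, which makes either the two label-preserving arcs or the two label-changing arcs *cheap*. The other two arcs are *costly*.

The cheap arcs form $W$ node-disjoint paths through the network, called *tracks*. The *source* is the node with label zero in layer $0$, and the *main track* is the one that starts there.

**Lemma 1.** *Let the bits be independent and uniform. Suppose that a deterministic procedure names at most $S$ switches in each of $N$ rounds, using only the bits of switches named in earlier rounds. Then the probability that it names every switch of the main track is at most $256S/W$.*

**Proof.** Let $E_t$ be the set of switches named in the first $t$ rounds, with $E_0=\emptyset$. Divide the levels into $T$ consecutive *blocks* of length $h$. Within a block, each of the $W$ entry nodes is joined to each of the $W$ exit nodes by exactly one *route*. A switch at the $i$th level of a block is reached from $2^i$ entries and leads to $2^{h-i+1}$ exits, so it lies on $2W$ routes.

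We use the following terms.

- A route is *$t$-open* if it avoids $E_t$.
- An entry or exit of a block is *$t$-good* if at least $3W/4$ of its routes in that block are $t$-open.
- A route is *$t$-clean* if it is $t$-open, both its ends are $t$-good, and its block contains at most $W/32$ switches of $E_t$. Otherwise it is *$t$-dirty*.

A track is clean or dirty in a block according to the route it takes there. A dirty route stays dirty as $t$ grows.

Suppose that a block contains $m$ switches of $E_t$. At most $2Wm$ of its routes are not open, so at most $8m$ entries and $8m$ exits are not good. If $m\le W/32$, then every good entry or exit lies on at least $W/2$ clean routes, and at most $2m+16m$ tracks are dirty in the block. For any $m$, therefore, at most $32m$ tracks are dirty there. Consequently there are at most $32NS$ pairs (track, block) that are $N$-dirty.

Put $j_0=1$. For $t\ge1$, let $j_t$ be the first block after $j_{t-1}$ in which the main track is $t$-clean, with $j_t=T+1$ if there is none. For a track $\pi$, let $a_t(\pi,j)$ be the number of consecutive blocks immediately after $j$ in which $\pi$ is $(t+1)$-dirty. Define

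$$Z=\sum_t a_t(\text{main},j_t),\qquad Z'=\sum_t\ \sum_{\pi\ t\text{-clean in block }j_t}a_t(\pi,j_t),$$

where $t$ runs over the indices in $\{0,\dots,N-1\}$ with $j_t\le T$. For these indices, $j_{t+1}=j_t+1+a_t(\text{main},j_t)$. If every switch of the main track is named, then $j_N=T+1$, and hence $Z\ge T-N=N$.

The sum $Z'$ counts $N$-dirty pairs $(\pi,j)$, and it counts none twice. Indeed, suppose that $(\pi,j)$ is counted for $t$ and for $t'>t$. Then $j_t<j_{t'}<j$. The first count makes $\pi$ $(t+1)$-dirty in block $j_{t'}$, while the second makes it $t'$-clean there, which is impossible. So $Z'\le32NS$. By Markov's inequality, it remains to prove

$$\mathbb E Z\le\frac8W\,\mathbb E Z'. \tag{6}$$

Fix $t$ and $j$. We compare the terms of index $t$ on the event $j_t=j$. Condition on $E_t$, on its bits, and on all bits outside block $j$. The remaining bits are still independent and uniform.

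The conditioning determines $E_0,\dots,E_{t+1}$ and the main track up to its entry $v$ into block $j$. It also makes $a_t(\pi,j)$ a fixed function $a(w)$ of the exit $w$ of $\pi$. Moreover, either it excludes $j_t=j$, or it makes $j_t=j$ equivalent to the main track being $t$-clean in block $j$. We may assume the second case, and that a clean route starts at $v$, since otherwise both terms vanish.

A given open route is part of a track with probability $1/W$. The term of $Z$ thus has conditional expectation at most

$$\frac1W\sum_{w\text{ good}}a(w).$$

Now fix a good exit $w$. There are at least $W^2/4$ pairs consisting of a clean route from $v$ and a clean route to $w$. Two such routes can share a switch only if that switch lies on the route from $v$ to $w$. This excludes at most $2W$ pairs per level, hence at most $2hW\le W^2/8$ pairs in all.

Each remaining pair is realized by the tracks with probability $W^{-2}$, and these events are disjoint. So, with probability at least $1/8$, both the main track and the track leaving at $w$ are clean. The term of $Z'$ therefore has conditional expectation at least $\frac18\sum_{w\text{ good}}a(w)$. Summing over $t$ and $j$ gives (6). □

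## 4. The lower bound

The next theorem covers more than feasible methods. It allows evaluations anywhere in a simplex around $P$, and it allows much more informative answers.

**Theorem 2.** *For every $B\ge1$ there is a $d_0=d_0(p,q_0,B)$ such that the following holds for $n\ge d\ge d_0$. Let a possibly randomized method make at most $d^\alpha/\ln^2d$ evaluations, all at points $x>0$ with $e^{\mathrm T}x\le B\max_{z\in P}e^{\mathrm T}z$. Then on some network flow problem in $\mathcal C(n,d)$ it returns a $\frac12$-solution with probability at most $1/10$. This remains true if an evaluation at $x$ reveals each $g_i$ on the whole interval $(0,x_i]$.*

**Proof.** *The two cost functions.* Let $g(s)=s\ln s$ if $q=1$, and $g(s)=s^q/(q(q-1))$ if $q>1$. In both cases $g''(s)=s^{q-2}$. Define $\omega\in C^3(0,\infty)$ by $\omega=0$ on $(0,1]$ and

$$\omega''(s)=s^{q-2}\bigl(\cosh((p-q)\ln s)-1\bigr),\qquad s\ge1.$$

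For $\tilde g=g+\omega$ and $s\ge1$ we have

$$s\tilde g'''(s)/\tilde g''(s)=q-2+(p-q)\tanh((p-q)\ln s).$$

So $g$ and $\tilde g$ both satisfy (3). The function $\omega$ is convex and nondecreasing, and $\omega''(s)\sim s^{p-2}/2$ at infinity. Hence $\omega(s)=O(s^p)$, and there is a $\gamma_0>0$ with $\omega(s)\ge\gamma_0s^p$ for $s\ge2$.

*The sizes.* Use the network of Section 3 with $N=\lfloor d^\alpha/\ln^2d\rfloor+1$. Let $W$ be the largest power of two with $2WT\log_2d\le d-1$. Then $2WD+1\le d$, and $h\to\infty$ as $d\to\infty$. Put

$$K=C_1(D^p\ln d)^{1/(p-q)},$$

where the constant $C_1\ge40$ is chosen below. In particular $K\ge40D$. We have $D=O(N\ln d)$ and $1/W=O(N\ln d/d)$, so (4) gives

$$\frac{KD}W=O\Bigl(\frac{(N\ln d)^{1/\alpha}(\ln d)^{1/(p-q)}}d\Bigr)=O\Bigl((\ln d)^{-(3p-2q-1)/(p-q)}\Bigr)\longrightarrow0. \tag{7}$$

We may thus assume $K\le W$.

*The problem.* Delete the arcs that cannot be reached from the source. The variables are the flows on the remaining arcs and a slack $y$. We require flow conservation in layers $1,\dots,D-1$, and $\sigma+y=K$, where $\sigma$ is the outflow of the source. There are at most $d$ variables. Add variables fixed at $1/n$ to obtain exactly $n$. These variables and $y$ have cost zero.

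Each level carries the total flow $\sigma\le K\le d$ on at most $d$ arcs. Hence there is a constant $C_0$, independent of $C_1$, such that on $P$

$$\Bigl|\sum_{\text{arcs}}g(x_i)\Bigr|\le H:=C_0DK^q\ln d.$$

Give the cheap arcs the cost $g$ and the costly arcs the cost $\tilde g$, and reward the outflow linearly:

$$f(x)=-20H\frac\sigma K+\sum_{\text{arcs}}g(x_i)+\sum_{\text{costly arcs}}\omega(x_i).$$

This function is continuous on $P$. Sending $K$ units along the main track shows that $f^*\le-19H$. We also note that

$$D(K/D)^p=C_1^{p-q}H/C_0. \tag{8}$$

Let $x^0$ send $\sigma=K/D$ units, split evenly at every node. Every arc then carries at least $K/(2WD)\ge K/n$, and $y\ge K/2$. So $x\le nx^0$ on $P$. A level $j\le h$ has $2^j$ arcs, each with flow $2^{-j}K/D$, and all later flows are below $1$. By (8), for large $d$,

$$f(x^0)\le H+O\Bigl((K/D)^p\sum_{j\ge1}2^{j(1-p)}\Bigr)=H+O(H/D)\le2H.$$

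The data $A,b,c,x^0$ do not depend on the bits.

*Good solutions follow the main track.* Suppose that $x\in P$ has flow less than $1$ on some arc of the main track. We claim that $f(x)\ge-3H$. This is clear if $\sigma\le K/10$.

If $\sigma>K/10$, then by conservation the $D$ costly arcs leaving the nodes of the main track carry together at least $\sigma-1\ge K/20$. By convexity and (8), their $\omega$-terms add up to at least

$$D\,\omega\Bigl(\frac K{20D}\Bigr)\ge\gamma_0\,20^{-p}\,C_1^{p-q}H/C_0\ge20H,$$

once $C_1$ is large enough. Then $f(x)\ge-H$, and the claim follows.

Since $\frac12(f(x^0)+f^*)<-8H$, every $\frac12$-solution has flow at least $1$ on all arcs of the main track.

*The information.* Fix the random choices of the method and draw the bits uniformly. Say that a point *names* the switches having an arc with $x_i\ge1$. Since $g=\tilde g$ on $(0,1]$, the answer at that point depends only on the bits of the switches it names.

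On $P$ we have $e^{\mathrm T}x\le KD+1\le2KD$. So each evaluation point, and also the output, names at most $2BKD$ switches. There are at most $N$ such points. By Lemma 1 the probability of success is at most $512BKD/W$, which is below $1/10$ for large $d$ by (7). Averaging over the random choices of the method gives a fixed setting of the bits with the same bound. □

We now explain the exponent, ignoring logarithms. A flow $K$ can stay on the main track, at cost $K^q$ per level. It can also seep away over $N$ levels, at cost $(K/N)^p$ per level. It is forced to stay when $K\approx N^{p/(p-q)}$. Each evaluation inspects about $K$ switches per level, so the network needs width $NK$. Its size is then $d\approx N^2K=N^{1/\alpha}$.

## 5. Exploration of the feasible set

For the upper bound we first choose a few feasible points that push many coordinates to high values. Any further large increase of a coordinate will then be detected by a convex function of small range.

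To obtain $d$ in place of $n$, we count coordinates with Lewis weights [12]. The function $\Phi$ below is essentially the negative of the barrier of Lee and Sidford [11]. We include the short proof of the properties that we need.

**Lemma 3.** *Let $V\subset\mathbb R^n$ be a subspace of dimension $r$ that contains a positive vector, and let $\tau=\log_2(2n)$. There is a differentiable, concave and nondecreasing function $\Phi$ on the open positive orthant, with $\Phi(tv)=\Phi(v)+r\ln t$, that has the following properties. For $v>0$, the weights $w_i=v_i\,\partial_i\Phi(v)$ are nonnegative and add up to $r$. For all $v'>0$ and $z\in V$,*

$$\frac1\tau\sum_iw_i\bigl(1-(v_i/v_i')^\tau\bigr)\le\Phi(v')-\Phi(v)\le\sum_iw_i\ln(v_i'/v_i), \tag{9}$$

$$\max_i\,(z_i/v_i)^2\le8\sum_iw_i(z_i/v_i)^2. \tag{10}$$

**Proof.** Take an $n\times r$ matrix whose columns span $V$. Its rows $a_i^{\mathrm T}$ are nonzero. Define

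$$\Phi(v)=\max_{U\succ0}\Bigl\{\frac12\ln\det U-\frac1\tau\sum_i\bigl(a_i^{\mathrm T}Ua_i/v_i^2\bigr)^{\tau/2}\Bigr\}.$$

The maximum is attained because the $a_i$ span $\mathbb R^r$. Replacing $U$ by $t^2U$ gives the homogeneity.

For a maximizer $U$, put $\bar a_i=U^{1/2}a_i/v_i$, $w_i=\|\bar a_i\|^\tau$ and $\theta_i=\bar a_i/\|\bar a_i\|$. The stationarity condition is $\sum w_i\theta_i\theta_i^{\mathrm T}=I$. Hence $\sum w_i=r$ and $\|\bar a_i\|\le1$.

Write any other positive definite matrix as $U^{1/2}YU^{1/2}$, and let $\xi_i=\theta_i^{\mathrm T}Y\theta_i$. Then

$$\Phi(v')-\Phi(v)=\max_{Y\succ0}\Bigl\{\frac12\ln\det Y+\frac1\tau\sum_iw_i\bigl(1-\xi_i^{\tau/2}(v_i/v_i')^\tau\bigr)\Bigr\}.$$

The choice $Y=I$ gives the first inequality in (9). The second follows from $1-t\le-\ln t$ and Jensen's inequality in the form

$$\ln\det Y=\sum w_i\,\theta_i^{\mathrm T}(\ln Y)\theta_i\le\sum w_i\ln\xi_i.$$

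The two bounds in (9) agree to first order at $v'=v$. So $\Phi$ is differentiable with $\partial_i\Phi(v)=w_i/v_i\ge0$. The upper bound puts $\Phi$ below each of its tangent planes, so $\Phi$ is concave.

Finally, write $z_i/v_i=\bar a_i^{\mathrm T}y$. Then $|z_i/v_i|\le\|y\|$. In the identity $\|y\|^2=\sum w_i(\theta_i^{\mathrm T}y)^2$, the terms with $\|\bar a_i\|\le\frac12$ contribute at most $n2^{-\tau}\|y\|^2=\frac12\|y\|^2$. The other terms contribute at most $4\sum w_i(z_i/v_i)^2$. This proves (10). □

We write $x\vee y$ for the coordinatewise maximum. For a differentiable convex function $\rho$, we put $\mathcal D_\rho(x',x)=\rho(x')-\rho(x)-\nabla\rho(x)^{\mathrm T}(x'-x)$.

**Lemma 4.** *Let $R\ge2n$ and $\ell=\lceil\log_2R\rceil$. Let $Q\subset[\frac12,R]^n$ be a nonempty compact convex set whose linear span has dimension $r$. Let $k\ge1$ be an integer and $K\ge k$. Then there are at most $k$ points of $Q$, whose maximum together with $e$ we call $\hat u$, and a differentiable convex function $\rho$ on the open positive orthant, such that:*

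(a) *$0\le\rho\le1536\,r\ell^4/(kK)$ on $Q$;*

(b) *if $x,x'\in Q$ and $x_i'\ge4K\max\{\hat u_i,x_i\}$ for some $i$, then $\mathcal D_\rho(x',x)\ge1$.*

**Proof.** Apply Lemma 3 to the span of $Q$, and note that $2\le\tau\le\ell$. Starting from $u=e$, repeatedly replace $u$ by $u\vee x$, where $x\in Q$ maximizes $\Phi(u\vee x)$. The total increase of $\Phi$ is at most $\Phi(Re)-\Phi(e)=r\ln R$. So after at most $k-1$ replacements we reach a vector $u$ with

$$\Phi(u\vee x)-\Phi(u)\le m:=r\ell/k\qquad\text{for all }x\in Q. \tag{11}$$

The last of our points is a maximizer $y\in Q$ of $\Phi((2u)\vee y)$. Thus $\hat u=u\vee y$. Put $v=(2u)\vee y\le2\hat u$. Let $w$ be the weights at $v$, write $w(I)=\sum_{i\in I}w_i$, and let $S=\{i:\ y_i>2u_i\}$.

The vector $2\hat u$ equals $2v$ on $S$. By (9), monotonicity and (11),

$$\frac{w(S)}{2\tau}\le\Phi(2\hat u)-\Phi(v)\le\Phi(2\hat u)-\Phi(2u)\le m. \tag{12}$$

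Take $x\in Q$ and $\lambda\ge4\tau$. Put $\theta=2/\lambda$, $I_\lambda=\{i:\ x_i\ge\lambda v_i\}$ and

$$v'=(2u)\vee\bigl((1-\theta)y+\theta x\bigr).$$

Then $v'\ge v$ outside $S$, $v'\ge(1-\theta)v$ on $S$, and $v'\ge2v$ on $I_\lambda$. Since $\tau\theta\le\frac12$, we have $(1-\theta)^{-\tau}-1\le2\tau\theta$. The choice of $y$ and (9) now give

$$0\ge\tau\bigl(\Phi(v')-\Phi(v)\bigr)\ge\tfrac12w(I_\lambda)-2\tau\theta\,w(S).$$

With (12) this yields $w(I_\lambda)\le16\tau^2m/\lambda$. The set $I_\lambda$ is empty for $\lambda>R$, so

$$\sum_{i\in I_{4\tau}}w_i\frac{x_i}{v_i}=4\tau\,w(I_{4\tau})+\int_{4\tau}^\infty w(I_\lambda)\,d\lambda\le16\tau^2m(1+\ln R)\le\frac{32r\ell^4}k. \tag{13}$$

Define the convex function

$$\rho(x)=32\Bigl(\Phi(Kv)+\sum_i\frac{w_ix_i}{Kv_i}-\Phi(Kv+x)\Bigr).$$

By homogeneity the weights at $Kv$ are again $w$, so $\rho\ge0$. With $t_i=x_i/(Kv_i)$, the first inequality in (9) gives

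$$\frac{\rho(x)}{32}\le\sum_iw_i\Bigl(t_i-\frac{1-(1+t_i)^{-\tau}}\tau\Bigr)\le\sum_iw_i\min\{t_i,\tau t_i^2\}\le\frac{32r\ell^4}{kK}+\frac{16r\tau^3}{K^2}.$$

In the last step we used (13) on $I_{4\tau}$ and $t_i\le4\tau/K$ elsewhere. Since $K\ge k$, part (a) follows.

For (b), put $\eta_j=(x_j'-x_j)/(Kv_j+x_j)>-1$, and let $\tilde w$ be the weights at $Kv+x$. The hypothesis gives $\eta_i\ge(4K-1)/(2K+1)\ge1$. By the second inequality in (9), and then by (10),

$$\frac{\mathcal D_\rho(x',x)}{32}\ge\sum_j\tilde w_j\bigl(\eta_j-\ln(1+\eta_j)\bigr)\ge\frac{\sum_j\tilde w_j\eta_j^2}{2(1+\|\eta\|_\infty)}\ge\frac{\|\eta\|_\infty^2}{16(1+\|\eta\|_\infty)}\ge\frac1{32}.\qquad\square$$

## 6. The upper bound

The method works in phases, each of which removes a fixed fraction of the error. Within a phase it minimizes regularized lower models, in the tradition of Kelley's method [10]. It discards the iterates that have a very large coordinate and averages the others. This last device comes from width reduction [1,2], which was combined with Lewis weights in [9].

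A phase starts at a positive point $z\in P$ with $x\le Rz$ on $P$, where $R\ge2n$. Condition (3) is invariant under scaling of the variables, so we may assume $z=e$. After subtracting constants we have $f(x)=\sum f_i(x_i)$ with $f_i(1)=0$. Put

$$Q=\tfrac12(e+P)\subset[\tfrac12,R]^n,\qquad \ell=\lceil\log_2R\rceil.$$

The phase begins with an evaluation at $e$. To *scan* a point $x\in Q$ means to evaluate at $e+2^{-j}(x-e)$ for $j=0,\dots,\ell$. All these points are strictly feasible.

Suppose that $f_i$ has been evaluated at $v$ in the current phase. Let $H_{i,v}$ have the same value and slope as $f_i$ at $v$, and let

$$H_{i,v}''(s)=f_i''(v)\min\{(s/v)^{q_0-2},(s/v)^{p-2}\}.$$

By (5), $H_{i,v}$ is a convex minorant of $f_i$, and

$$H_{i,v}'(s)\le f_i'(\max\{s,v\}). \tag{14}$$

The *model* is $M(x)=\sum M_i(x_i)$, where $M_i=\max_vH_{i,v}$. The *reach* $u_i\ge1$ is the largest of these arguments $v$. The model is convex, it grows with every evaluation, and $M_i(1)=0$.

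**Lemma 5.** *There are constants $\Gamma\ge3$ and $\gamma_1>0$ such that, with $u=u_i$ and $F=u^2f_i''(u)$,*

$$\Gamma f_i\bigl(1+(s-1)/\Gamma\bigr)\le M_i(s),\qquad \tfrac12\le s\le2u, \tag{15}$$

$$f_i(s)\le M_i(s)+F(s/u)^p/(p-1),\qquad s\ge u, \tag{16}$$

$$M_i(s)\ge f_i(u)+f_i'(u)(s-u)+\gamma_1F(s/u)^q,\qquad s\ge2u. \tag{17}$$

**Proof.** There is a constant $C$ such that $f_i''\le Cf_i''(1)$ and $H_{i,1}''\ge f_i''(1)/C$ on $[\frac12,4]$. Take $\Gamma=\max\{3,C^2\}$. Taylor's formula at $1$ then gives (15) for $s\le4$.

Let $4<s\le2u$. Then $u>2$ and $s-1\le3(u-1)$. The scan that produced $u$ contains the arguments $1+2^{-j}(u-1)$, the last of which is at most $2$. So one of them, say $v$, satisfies $(s-1)/3\le v-1\le s-1$. By convexity and $f_i(1)=0$,

$$\Gamma f_i\bigl(1+(s-1)/\Gamma\bigr)\le\frac{s-1}{v-1}f_i(v)\le f_i(v)+f_i'(v)(s-v)\le M_i(s).$$

For the other two claims put $\lambda=s/u$. The model lies above the tangent of $f_i$ at $u$. By (5), $f_i(s)$ exceeds this tangent by at most

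$$F\int_1^\lambda(\lambda-t)t^{p-2}\,dt\le F\lambda^p/(p-1).$$

This proves (16).

The value $H_{i,u}(s)$ exceeds the tangent by exactly $F\int_1^\lambda(\lambda-t)t^{q_0-2}\,dt$. For $\lambda\ge2$, the interval $[1,\frac32]$ contributes at least a constant times $\lambda$ to this integral, and the interval $[\frac12\lambda,\frac34\lambda]$ contributes a constant times $\lambda^{q_0}$. This proves (17). □

Let $r\le d+1$ be the dimension of the span of $Q$. We choose

$$X=(r\ell^3)^\alpha,\qquad k=\lfloor X\rfloor,\qquad K=X^{p/(p-q)},\qquad N=\lceil C_2\ell X\rceil, \tag{18}$$

where $C_2\ge6144$ is a constant. Then $K\ge k$, and $X^2K=r\ell^3$ by (4). We scan the points of Lemma 4, which can be found from $Q$ alone. From then on the reach is at least $\hat u$. Also, by part (a) of that lemma,

$$0\le\rho\le3072\,\ell X\le N/2\qquad\text{on }Q.$$

**Lemma 6.** *Let the constant $C_2$ be large enough. Suppose that the current model satisfies $M\ge-G$ on $Q$, where $G>0$. Then $2N+1$ further scans produce either a model with $M\ge-\frac34G$ on $Q$, or a point $\bar x\in Q$ with $f(\bar x)\le-G/(8\Gamma)$.*

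**Proof.** Put $\mu=G/(2N)$. For $t=0,\dots,2N$, let $M^t$ and $u^t$ be the current model and reach. Let $x^t$ minimize $M^t+\mu\rho$ over $Q$, call the minimum $V_t$, and then scan $x^t$. We have $-G\le V_0\le\dots\le V_{2N}$.

If $V_{2N}>-G/2$, the first alternative holds, because $\mu\rho\le G/4$. So assume $V_{2N}\le-G/2$. Then

$$M^t(x^t)\le-G/2\ \text{ for all }t,\qquad \sum_{t=1}^{2N}(V_t-V_{t-1})\le G/2. \tag{19}$$

For $t\ge1$, put $\lambda_{ti}=x_i^t/u_i^t$ and $F_{ti}=(u_i^t)^2f_i''(u_i^t)$. Call $(t,i)$ a *jump* if $\lambda_{ti}>2$. A jump more than doubles the reach, so each coordinate has at most $\ell$ jumps.

We first bound the size of the jumps. By the optimality of $x^{t-1}$, there is a subgradient $\xi$ of $M^{t-1}$ at $x^{t-1}$ with $(\xi+\mu\nabla\rho(x^{t-1}))^{\mathrm T}(x^t-x^{t-1})\ge0$. Put

$$L_i(s)=M_i^{t-1}(x_i^{t-1})+\xi_i(s-x_i^{t-1}).$$

Then

$$V_t-V_{t-1}\ge\sum_i\bigl(M_i^t(x_i^t)-L_i(x_i^t)\bigr)+\mu\,\mathcal D_\rho(x^t,x^{t-1}). \tag{20}$$

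All terms on the right are nonnegative, since $L_i\le M_i^{t-1}\le M_i^t\le f_i$.

We have $x_i^{t-1}\le u_i^t$, so (14) gives $\xi_i\le f_i'(u_i^t)$. To the right of $u_i^t$, the line $L_i$ therefore lies below the tangent of $f_i$ at $u_i^t$. By (17), the term of a jump in (20) is at least $\gamma_1F_{ti}\lambda_{ti}^q$. With (19) we obtain

$$\sum_{\text{jumps}}F_{ti}\lambda_{ti}^q\le\frac G{2\gamma_1}. \tag{21}$$

If $\lambda_{ti}\ge4K$ for some $i$, then Lemma 4(b) and (20) give $V_t-V_{t-1}\ge\mu$. By (19) this happens for at most $N$ indices $t$. Hence we can select a set $J\subset\{1,\dots,2N\}$ of $N$ indices such that $\lambda_{ti}<4K$ for all $t\in J$ and all $i$. Define

$$\bar x=e+\frac1{2\Gamma N}\sum_{t\in J}(x^t-e)\in Q,\qquad \theta=\frac\ell N\le1.$$

Fix $i$. The number $\bar x_i$ is the following convex combination:

- weight $1/(2N)$ on $1+(x_i^t-1)/\Gamma$ for each $t\in J$ such that $(t,i)$ is not a jump;
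- weight $1/(2\ell)$ on $1+\theta(x_i^t-1)/\Gamma$ for each jump $(t,i)$ with $t\in J$;
- the remaining weight on $1$.

The remaining weight is nonnegative because there are at most $\ell$ jumps. To the points of the first kind we apply (15) with $s=x_i^t$.

For a jump, put $s=1+\theta(x_i^t-1)$. Convexity gives $M_i^t(s)\le\theta M_i^t(x_i^t)$. We claim that

$$\Gamma f_i\bigl(1+(s-1)/\Gamma\bigr)\le\theta M_i^t(x_i^t)+F_{ti}(2\theta\lambda_{ti})^p/(p-1).$$

If $s\le2u_i^t$, this follows from (15). Otherwise $s>2$, so $s\le2(s-1)\le2\theta x_i^t$. The left side is at most $f_i(s)$ by convexity, and the claim follows from (16).

We now apply Jensen's inequality to each $f_i$ and sum over $i$. Using (19) and (21), we find

$$\begin{aligned}2\Gamma f(\bar x)&\le\frac1N\sum_{t\in J}M^t(x^t)+\frac{(2\theta)^p}{\ell(p-1)}\sum_{\text{jumps},\ t\in J}F_{ti}\lambda_{ti}^p\\&\le-\frac G2+\frac{(2\theta)^p(4K)^{p-q}}{2\gamma_1(p-1)}\,G.\end{aligned}$$

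By (18), $\theta^pK^{p-q}=(\theta X)^p\le C_2^{-p}$. For large $C_2$ the last term is thus at most $G/4$, and the second alternative holds. □

**Theorem 7.** *For $0<\epsilon\le\frac12$, a deterministic feasible method finds an $\epsilon$-solution of every problem in $\mathcal C(n,d)$ with $O(d^\alpha\ln^5(n/\epsilon))$ evaluations. The implied constant depends only on $p$ and $q_0$.*

**Proof.** Consider one phase, and let $\Delta=f(e)-f^*$ be its initial error. By convexity, $\min_Qf\le-\Delta/2$. Since $M\le f$,

$$M\ge-G\text{ on }Q\quad\Longrightarrow\quad\Delta\le2G. \tag{22}$$

After scanning the points of Lemma 4, let $G_0=-\min_QM\ge0$, attained at a point $x$. If $G_0=0$, then $e$ is optimal and we stop. Otherwise, note that the coordinates of $e+(x-e)/R$ lie in $[\frac12,2]$. So (15) gives

$$-\Gamma\Delta\le\Gamma f\Bigl(e+\frac{x-e}{\Gamma R}\Bigr)\le M\Bigl(e+\frac{x-e}R\Bigr)\le-\frac{G_0}R,$$

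that is, $G_0\le\Gamma R\Delta$.

Apply Lemma 6 with $G=G_0,\frac34G_0,(\frac34)^2G_0,\dots$ until its second alternative occurs. By (22) this takes $O(\ell)$ applications. The resulting point satisfies $f(\bar x)\le-\Delta/(16\Gamma)$, and it starts the next phase.

Thus $\nu=\lceil16\Gamma\ln(1/\epsilon)\rceil$ phases suffice. Since $\bar x\in Q$, no coordinate shrinks by more than a factor $2$ in a phase. We may therefore use $R=2^\nu n$ throughout, and then $\ell=O(\ln(n/\epsilon))$.

A phase uses $k+O(N\ell)$ scans, hence $O(N\ell^2)$ evaluations. As $\alpha<1/3$, we have $N=O(d^\alpha\ell^2)$. There are $O(\ell)$ phases, and the theorem follows. □

## 7. Other conditions and other oracles

*Monteiro and Adler's condition*

The condition of [13] asks for constants $T_0,p_0>0$ such that

$$s|g_i'''(s)|\le T_0\max\{(s/v)^{p_0},(v/s)^{p_0}\}\,g_i''(v)\qquad\text{for all }s,v>0.$$

As observed in [3], it implies (1) with $\kappa=T_0$. Conversely, (1) and (5) imply it with $T_0=\kappa$ and any $p_0\ge\kappa$. For $p_0\ge T_0$, the exponent of this class is therefore given by (2) with $\kappa=T_0$.

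*Nonseparable objectives*

The objectives satisfying (1) also satisfy the general sufficient condition of [3, Lemma 2], with $\beta=\kappa$. So Theorem 2 limits every feasible method that relies only on that condition and on local information about $f$. Theorem 7 uses separability, and we do not claim it for the larger class.

*Line searches and higher derivatives*

Every point of a feasible segment $[x,x']$ is bounded coordinatewise by $x+x'$. For $x>0$, this sum is an admissible evaluation point in Theorem 2 with $B=2$. One answer of the stronger oracle in that theorem thus reveals the $g_i$ along the whole segment. The lower bound therefore applies to the number of iterations of long-step methods with one exact line search per iteration, whatever barrier and whatever derivatives they use.

*Evaluations far outside the feasible set*

Some restriction on the evaluation points is necessary in Theorem 2. If all positive points are allowed, a phase may scan the point $Re$. Then (15) holds on all of $Q$, and a minimizer $x$ of $M$ over $Q$ satisfies

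$$f\bigl(e+(x-e)/\Gamma\bigr)\le-\Delta/(2\Gamma).$$

Hence $O(\ln^2(n/\epsilon))$ evaluations suffice, in the spirit of [8]. Up to logarithmic factors, $d^\alpha$ is therefore the price of staying feasible.
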